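# Attainable Spectra of Locally Designed Linear Distributed State Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The split-spectrum estimator of Wang, Liu, Anderson and Morse is linear, and apart from one shared constant each agent designs its part from its own sensor. The price is very fast modes in continuous time and many exchanges per sample in discrete time. This paper determines how much of that price every locally designed linear estimator must pay.

The neighbor graph is fixed, the local estimators may have any order, and messages have $O(n^r)$ entries, where $n$ is the order of the plant. The worst case is taken over sensors, for plants made of many copies of a fixed system, and the estimator's peak gain must stay bounded as $n$ grows. Suppose two agents sense, their unobservable spaces make an angle of at least $\theta$, and a round trip between them has $\ell$ arcs. For odd $r$, the spectrum can be confined to every neighborhood of a convex region if and only if the region's Green's function is at most $(2r/\ell)\operatorname{artanh}(\sin\theta)$ at the plant's eigenvalues, which are assumed to lie in the closed right half-plane. The same number gives the exact threshold for the number of exchanges per sample.

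For two agents, $A=aI$ and $r=1$, the split-spectrum estimator attains the shortest possible real segment, whose length is of order $\theta^{-2}$. Complex modes reduce this to order $\theta^{-1}$ and no further. When all $m$ agents of an undirected graph may sense, $A=aI$, $r=1$ and the observability margin is small, both costs are determined to within a factor $O(\log m)$.

## 1 Introduction

In the distributed state estimation problem, each of $m\ge2$ agents senses an output $y_i=C_ix$ of a plant $\dot x=Ax$, or $x(\tau+1)=Ax(\tau)$, with $x\in\mathbb R^n$. The agents exchange signals over a strongly connected neighbor graph $\mathbb N$. The plant is jointly observable, and every agent must estimate $x$ with an error that decays at a prescribed rate.

A designer who knows all the sensors can assign the spectrum of a distributed estimator freely [3]. The split-spectrum estimator [1] needs much less knowledge. Agent $i$ uses only $(C_i,A)$ and one shared constant, which is a gain $g$ in continuous time and a number $q$ of exchanges per sample in discrete time. This constant must be large when the agents' unobservable spaces nearly intersect, so the estimator runs much faster than the plant. The authors of [1] ask how much further their idea can be taken. This paper asks how much of the speed could be saved by any linear estimator that is designed locally.

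### 1.1 Background

Centrally designed estimators appear in [2–4]. High-gain estimators built on each agent's observability decomposition originate in [5] and are developed in [1,6]. The adaptive gains of [1,7] remove the shared constant but make the estimator nonlinear. Limits and solvability conditions are known for particular update rules, such as the tracking capacity of [8] and the recent criteria of [9,10]. These do not restrict estimators of arbitrary structure.

The closest lower bounds concern distributed optimization. Arjevani and Shamir [11] divide a chain of coupled variables between two machines. They prove that the number of rounds grows as the square root of the condition number, provided iterates stay in a prescribed span. Scaman et al. [12] add the effect of graph distance in a similar model. Related bounds hold for quantum communication [13] and for matrix–vector queries [14]. A span assumption cannot be made here, since an agent may encode its sensor in its messages. Lemma 1 shows that with long messages such an encoding does beat the span bound.

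Several ingredients are borrowed:

- The divided chain comes from [11], and the rank of an iterated matrix product from [15].
- Green's functions are the classical measure of polynomial iterations [16].
- The factor $(1-\sin\theta)/(1+\sin\theta)$ is the rate of optimally relaxed alternating projections [17].
- The edge weights of §2.3 come from [18]. They are combined with standard momentum and Chebyshev acceleration.

The contributions are the following.

- For two sensing agents, Theorem 1 characterizes the attainable convex spectral regions. Table 1 shows some consequences.
- Theorem 3 gives the threshold for $q$. Messages with $n^r$ entries save exactly a factor $r$ when $r$ is odd, and at most a factor $r$ for every $r\ge1$.
- Theorems 2 and 4 give bounds that agree to within $O(\log m)$ on every connected undirected graph, for $A=aI$ and small margins. The upper bounds come from simple modifications of the estimator of [1].

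**Table 1.** Two agents, $A=aI$, decay rate $\lambda$, messages with $O(n)$ entries, $\theta\to0$.

| Cost | Estimator of [1] | Best locally designed linear estimator with bounded peak |
|---|---|---|
| Length of a real spectral segment | $4(a+\lambda)/\theta^2$ | $4(a+\lambda)/\theta^2$ |
| Radius of a spectral half-disc | $4(a+\lambda)/\theta^2$ | $4(a+\lambda)/(3\sqrt3\,\theta)$ |
| Exchanges per sample | $4\log(\lvert a\rvert/\lambda)/\theta^2$ | $\log(\lvert a\rvert/\lambda)/\theta$ |

The lower bounds apply to linear estimators, as $n\to\infty$ with the other parameters fixed. They say that a faster or cheaper estimator must have a peak of at least $\exp(n^\delta)$ for some $\delta>0$. Nonlinear estimators, which can simply transmit $C_i$, are not covered.

Continuous time is treated in §2 and discrete time in §3. An example is given in §4, and the proofs are in the appendices.

## 2 Continuous-Time Distributed Estimators

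Let $\mathcal V_i$ be the unobservable space of $(C_i,A)$, let $P_i$ be the orthogonal projection on it, and put $Q_i=I-P_i$. A sensor is *direct* if $\ker C_i$ is $A$-invariant. In that case $Q_ix=C_i^+y_i$ is measured. The case $C_i=0$ is allowed.

Unless stated otherwise,
$$A=I\otimes A_0,$$
where $A_0$ is a fixed real $n_0\times n_0$ matrix and $n$ runs through the multiples of $n_0$. Such a plant might describe many targets with the same dynamics. In this section the eigenvalues of $A_0$ have nonnegative real parts.

### 2.1 The Estimators

Agent $i$ runs
$$\dot w_i=F_iw_i+\sum_{j\in\mathcal N_i}N_{ij}u_j+B_iy_i,\qquad u_i=E_iw_i,\qquad x_i=H_iw_i. \tag{1}$$
Here $\mathcal N_i$ is its set of neighbors, $u_i\in\mathbb R^d$ is its message, and $x_i$ is its estimate. The number $d$ is the *width*.

Fix a class of sensor configurations. A *local design* for the class chooses agent $i$'s matrices, including the dimension of $w_i$, as arbitrary functions of $C_i$. These functions may depend on $i$, $n$, $A$, $\mathbb N$ and the class. The design is *correct* if, for every configuration in the class, the system matrix $F$ of (1) is stable and $x_i-x\to0$ from all initial states.

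Let $T_i(s)$ be the transfer matrix from $x$ to $x_i$. The *peak* outside a set $\Omega\subset\mathbb C$ is
$$M_n(\Omega)=\sup\|T_i(s)\|,$$
taken over $s\notin\Omega$, all agents, and all configurations of order $n$ in the class.

A *region* is a compact convex subset of the open left half-plane that is symmetric about the real axis and has more than one point. Its closed $\epsilon$-neighborhood is written $\Omega_\epsilon$. A region is *attainable* with width $O(n^r)$ if for every $\epsilon>0$ some correct local design of that width has all its eigenvalues in $\Omega_\epsilon$ and satisfies $\sup_nM_n(\Omega_\epsilon)<\infty$.

For example, suppose that $\|e^{Ft}\|\le ce^{-\lambda t}$ and $\|F+\lambda I\|\le R$ uniformly in $n$, and that the maps from $x$ into (1) and from its state to the $x_i$ are uniformly bounded. Then a correct design attains the half-disc
$$\Omega^R=\{s:\ |s+\lambda|\le R,\ \operatorname{Re}s\le-\lambda\}.$$
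A lower bound on attainable $R$ is therefore also a lower bound on gain.

Let $\varphi$ map the unit disc conformally onto the exterior of $\Omega$, with $\varphi(0)=\infty$. The Green's function of $\Omega$ is defined by $G_\Omega(\varphi(\zeta))=-\log|\zeta|$. Write $G_\Omega(A_0)$ for its largest value at an eigenvalue of $A_0$.

### 2.2 Two Sensing Agents

Fix $\theta\in(0,\pi/2)$. Let $\mathcal S_\theta$ be the class in which agents 1 and 2 have direct sensors with $\|P_1P_2\|\le\cos\theta$, and the other agents sense nothing. Put
$$\ell=\operatorname{dist}(1,2)+\operatorname{dist}(2,1),\qquad \kappa=\operatorname{artanh}(\sin\theta),\qquad \chi=\frac{2r\kappa}{\ell}. \tag{2}$$
Note that $\cosh\kappa=1/\cos\theta$.

**Theorem 1.** *Let $\mathbb N$ be fixed and strongly connected, let $\Omega$ be a region, and consider the class $\mathcal S_\theta$.*

1. *If $r$ is an odd positive integer and $G_\Omega(A_0)\le\chi$, then $\Omega$ is attainable with width $O(n^r)$.*
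2. *If $r\ge1$ is real and $G_\Omega(A_0)>\chi$, there are $\epsilon,\delta>0$ such that every correct local design of width $O(n^r)$ has $M_n(\Omega_\epsilon)\ge\exp(n^\delta)$ for all large $n$.*

The proof rests on two results about a static problem. In an *$L$-round linear protocol* of width $d$, agent $i$ has input $C_ix$. In each round it broadcasts $d$ linear combinations of its input and the messages it received in earlier rounds. Its final output is a linear function of its input and all its received messages. Its coefficients may be complex, and depend on the configuration only through $C_i$.

**Proposition 1.** *Let $\mathcal I,\mathcal J$ be disjoint nonempty sets of agents, and define $\chi$ by (2) with $r\ge1$ and $\ell=\operatorname{dist}(\mathcal I,\mathcal J)+\operatorname{dist}(\mathcal J,\mathcal I)$. Fix $\chi'>\chi$, an agent $o\in\mathcal I$, and a unit vector $\eta\in\mathbb C^{n_0}$. There are $c,\delta>0$ such that the following holds for every $d_0$, all large $n$, all $1\le L\le n^\delta$, and every $L$-round linear protocol of width at most $d_0n^r$.*

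*There are a configuration and a state $x=\xi\otimes\eta\ne0$ for which the output of agent $o$ is at distance at least $ce^{-\chi'L}|x|$ from $x$. In this configuration the agents in $\mathcal I$ share one direct sensor, those in $\mathcal J$ share another, $\|P_{\mathcal I}P_{\mathcal J}\|\le\cos\theta$, and the remaining agents sense nothing.*

**Lemma 1.** *Let $r$ be odd, $h\ge1$ and $L=(h+1)\ell$. Let $i_1=1,i_2,\dots,i_{L+1}=1$ go $h+1$ times around a shortest closed walk through agents 1 and 2. For the class $\mathcal S_\theta$ there are matrices $\Gamma_k,\Delta_k$, depending on the configuration only through $\mathcal V_{i_k}$ and with $\Delta_{L+1}=0$, such that the recursion*
$$u_0=z,\qquad u_k=\Gamma_ku_{k-1}+\Delta_kQ_{i_k}x,\qquad 1\le k\le L+1, \tag{3}$$
*has $\dim u_k\le(2n)^r$ and satisfies*
$$u_{L+1}-x=\Psi(z-x),\qquad \Psi=\Gamma_{L+1}\cdots\Gamma_1,\qquad\|\Psi\|\le2e^{-2r\kappa h}.$$
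*The products $\Gamma_{L+1}\cdots\Gamma_{k+1}\Delta_k$ are bounded independently of $n$ and of the sensors.*

Theorem 1 is explicit for segments and half-discs.

**Corollary 1.** *Let $A=aI$ with $a\ge0$, let $\lambda>0$, and let $r$ be odd. For the class $\mathcal S_\theta$ and width $O(n^r)$:*

1. *The segment $[-b,-\lambda]$ is attainable if and only if $a+b\ge(a+\lambda)\coth^2(\chi/2)$. For $m=2$ and $r=1$, the estimator of [1] attains it with equality.*
2. *The half-disc $\Omega^R$ is attainable if and only if*
$$R\ge R^*(\chi):=(a+\lambda)\cot\Big(\tfrac32\arctan\big(\sqrt3\tanh\tfrac\chi2\big)\Big).$$

As $\chi\to0$, $R^*(\chi)\sim4(a+\lambda)/(3\sqrt3\,\chi)$. Thus a split in the spectrum is forced by local design, but it need only be about the square root of the split used in [1].

**Remark 1.** The constructions in Theorems 1 and 3 use the form $A=I\otimes A_0$ and the directness of the sensors only to bound the peak uniformly. For another plant, replace $A_0$ by $A$. For another sensor, obtain $Q_ix$ from a local observer whose spectrum is placed in $\Omega$, or at zero in discrete time. The conclusions about eigenvalues and convergence rates are unchanged.

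### 2.3 Many Sensing Agents

Now let $\mathbb N$ be undirected and connected. A configuration has *margin* $\gamma$ if $\frac1m\sum_iQ_i\ge\gamma I$. Let $\mathcal T_\gamma$ be the class of direct configurations with margin $\gamma$.

For vectors $f_1,\dots,f_m$ with mean $\bar f$, write $\operatorname{Var}f=\frac1m\sum_i|f_i-\bar f|^2$. Define
$$\sigma^2=\max\{\operatorname{Var}f:\ f_i\in\mathbb R^m,\ |f_i-f_j|\le1\text{ on every edge}\},$$
$$\Lambda=\max\{\operatorname{dist}(\mathcal I,\mathcal J)\sqrt{k/m}:\ \mathcal I\cap\mathcal J=\emptyset,\ |\mathcal I|=|\mathcal J|=k\ge1\}.$$
The first quantity is the maximum variance unfolding of $\mathbb N$ [18]. It satisfies $\frac12\le\sigma\le\operatorname{diam}\mathbb N$, the lower bound coming from a regular simplex.

**Lemma 2.** *Let $0<\gamma\le1/(2m)$ and $\mu=\gamma/(8\sigma^2)$.*

1. *There are weights $s_{ij}\ge0$ on the arcs and numbers $\omega_i>0$, depending only on $\mathbb N$, with the following property. For every configuration with margin $\gamma$, the operator $(\mathcal Lz)_i=P_i\sum_js_{ij}(z_i-z_j)$ on $\bigoplus_i\mathcal V_i$ is self-adjoint in the norm $(\sum_i\omega_i|z_i|^2)^{1/2}$ and has spectrum in $[\mu,2]$.*
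2. *$\Lambda\ge c\,\sigma/\log(2m)$ for an absolute constant $c>0$.*
3. *There are $\mathcal I,\mathcal J,\theta$ for which the configurations of Proposition 1 lie in $\mathcal T_\gamma$ and $2\kappa/\ell\le3\sqrt\gamma/\Lambda\le3$.*

Pass the consensus term of [1] through a first-order filter:
$$\dot x_i=(A+K_iC_i)x_i-K_iy_i-gv_i,\qquad \dot v_i=-\beta v_i+gP_i\sum_js_{ij}(x_i-x_j). \tag{4}$$
Here $v_i\in\mathcal V_i$, $\beta=4(\|A\|+\lambda)$ and $g=\beta/\sqrt\mu$. The gain $K_i$ places the locally observable modes at $-2\lambda$. Only $x_i$ is transmitted.

**Theorem 2.** *Let $\mathbb N$ be fixed, undirected and connected, and let $\lambda>0$ and $0<\gamma\le1/(2m)$.*

1. *For any $A$ and any configuration with margin $\gamma$, estimator (4) is correct and its spectrum lies in $\Omega^R$, where $R=18(\|A\|+\lambda)\sigma/\sqrt\gamma$. If $A=aI$ with $a\ge0$, it attains $\Omega^R$ for the class $\mathcal T_\gamma$.*
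2. *There is an absolute constant $c>0$ such that, for $A=aI$ with $a\ge0$ and $R<c(a+\lambda)\Lambda/\sqrt\gamma$, the conclusion of Theorem 1(2) holds for $\mathcal T_\gamma$, $\Omega^R$ and $r=1$.*

By Lemma 2 the two bounds differ by a factor $O(\log m)$. They differ by a constant for paths, cycles, complete graphs and grids of fixed dimension, where $\Lambda$ is comparable to the diameter.

## 3 Discrete-Time Distributed Estimators

### 3.1 The Estimators

As in [1], there are $q$ exchanges between successive samples. Each message of agent $i$ may be any linear function of the measurements it has taken and the messages it has received so far. The same holds for its estimate $x_i(\tau)$, which is formed after $q\tau$ exchanges. The coefficients may vary with time, but depend on the configuration only through $C_i$. Memory is unrestricted.

Fix $\lambda\in(0,1)$. For an estimator started at rest, the peak is now
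$$M_n=\sup\frac{|x_i(\tau)-x(\tau)|}{\lambda^\tau|x(0)|},$$
taken over all times, agents, initial plant states and configurations of order $n$ in the class.

### 3.2 Two Sensing Agents

**Theorem 3.** *Let $\mathbb N$ be fixed and strongly connected, and let $A_0$ have spectral radius $\bar a>\lambda$. For the class $\mathcal S_\theta$ put*
$$q^*=\frac{\ell\,\log(\bar a/\lambda)}{2r\operatorname{artanh}(\sin\theta)}.$$

1. *If $r$ is odd and $q>q^*$, there is a periodic local design of width $O(n^r)$ with $\sup_nM_n<\infty$. Its errors decay as fast as $\lambda^\tau$ from all initial states.*
2. *If $r\ge1$ is real and $q<q^*$, there is $\delta>0$ such that every local design of width $O(n^r)$ has $M_n\ge\exp(n^\delta)$ for all large $n$.*

### 3.3 Many Sensing Agents

Let $c_1,\dots,c_q$ be the zeros of the Chebyshev polynomial of degree $q$ for the interval $[\mu,2]$. Starting from $z_i(0)=x_i(\tau)$, replace the averaging steps of [1] by
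$$z_i(k)=z_i(k-1)-c_k^{-1}P_i\sum_js_{ij}\big(z_i(k-1)-z_j(k-1)\big),\qquad 1\le k\le q. \tag{5}$$
Then set $x_i(\tau+1)=(A+K_iC_i)z_i(q)-K_iy_i(\tau)$, where $K_i$ places the locally observable modes at zero.

**Theorem 4.** *Let $\mathbb N$ be fixed, undirected and connected, and let $0<\gamma\le1/(2m)$.*

1. *For any $A$ with $\|A\|>\lambda$ and any configuration with margin $\gamma$, the errors of (5) decay as fast as $\lambda^\tau$ if $q\ge2\sigma\gamma^{-1/2}\log(2\|A\|/\lambda)$. If $A=aI$, then $\sup_nM_n<\infty$ for the class $\mathcal T_\gamma$.*
2. *If $A=aI$ and $q<\frac13\Lambda\gamma^{-1/2}\log(|a|/\lambda)$, the conclusion of Theorem 3(2) holds for $\mathcal T_\gamma$ and $r=1$.*

For $|a|\ge2\lambda$, these bounds also agree to within $O(\log m)$.

## 4 An Example

Take two agents, $A=aI$ and $\theta=0.01$. The following values are computed from Corollary 1 and Theorem 3. For the estimator of [1], the discrete-time requirement is $|a|\cos^{2q}(\theta/2)\le\lambda$.

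| | Estimator of [1] | Optimum, $r=1$ | Optimum, $r=3$ |
|---|---|---|---|
| Segment length ($a=\lambda=1$) | $8.0\times10^4$ | $8.0\times10^4$ | $8.9\times10^3$ |
| Half-disc radius ($a=\lambda=1$) | $8.0\times10^4$ | 154 | 51.3 |
| Exchanges per sample ($a=2$, $\lambda=\frac12$) | 55,452 | 139 | 47 |

## 5 Concluding Remarks

For two sensing agents, the single number $\chi$ governs both the attainable spectra and the required number of exchanges. It shows in what sense the estimator of [1] is optimal and how much can be gained by changing it.

Three questions are left open. The exact constant is not determined when $r$ is not an odd integer. The factor $\log m$ in Theorems 2 and 4 may be removable. It is also not shown whether an estimator that accepts a peak of $\exp(n^\delta)$ can actually pass the thresholds.

## Appendix A. Proofs for Continuous-Time Distributed Estimators

**Proof of Proposition 1.** Put $\rho=e^{-\kappa}$ and $r'=\chi'\ell/(2\kappa)$, so that $r'>r$. Choose $\delta\in(0,\frac12)$ with $r'(1-2\delta)\ge r+2\delta$, and let
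$$p=\lceil r'L/\ell\rceil+1,\qquad N=\Big\lfloor\frac{n}{n_0(2p+1)}\Big\rfloor,\qquad Z=mdL.$$
For large $n$ we have $N\ge n^{1-2\delta}\ge2$ and $Z\le n^{r+2\delta}$. Since $2p-1\ge2r'L/\ell+1$,
$$N^{2p-1}\ge2Z^{2L/\ell}. \tag{6}$$

*The sensors.* Split $\xi\in\mathbb R^{n/n_0}$ into blocks $\xi_0,\dots,\xi_{2p}\in\mathbb R^N$ and a remainder $\xi_*$. For signed permutation matrices $U_1,\dots,U_{2p}$, define
$$D_{\mathcal I}\xi=\big(\xi_0,\ \xi_*,\ (\xi_j-\rho U_j\xi_{j-1})_{j\text{ even},\,j\ge2}\big),\qquad D_{\mathcal J}\xi=(\xi_j-\rho U_j\xi_{j-1})_{j\text{ odd}}.$$
Give the two groups the sensors $D_{\mathcal I}\otimes I$ and $D_{\mathcal J}\otimes I$. Both are direct. The first depends only on the tuple $U_{\rm ev}$ of even-numbered matrices, and the second only on the tuple $U_{\rm od}$ of odd-numbered ones.

To bound the angle, take $\xi\in\ker D_{\mathcal I}$ and $\tilde\xi\in\ker D_{\mathcal J}$. Put $\alpha_j=|\xi_{2j-1}|$ and $\beta_j=|\tilde\xi_{2j}|$. Then
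$$|\xi|^2=(1+\rho^2)\sum_{j=1}^p\alpha_j^2,\qquad|\tilde\xi|^2\ge(1+\rho^2)\sum_{j=0}^{p-1}\beta_j^2+\beta_p^2.$$
Since $\rho<1$,
$$\sum_{j=1}^p(\beta_{j-1}+\beta_j)^2\le4\sum_{j<p}\beta_j^2+2\beta_p^2\le\frac{4|\tilde\xi|^2}{1+\rho^2}.$$
By the Cauchy–Schwarz inequality,
$$|\langle\xi,\tilde\xi\rangle|\le\rho\sum_{j=1}^p\alpha_j(\beta_{j-1}+\beta_j)\le\frac{2\rho}{1+\rho^2}|\xi||\tilde\xi|=\cos\theta\,|\xi||\tilde\xi|.$$
Hence $\|P_{\mathcal I}P_{\mathcal J}\|\le\cos\theta$.

*The state.* Let $\xi_0=e_1$, $\xi_j=\rho U_j\xi_{j-1}$ and $\xi_*=0$, and put $x=\xi\otimes\eta$. Then $|x|^2\le(1-\rho^2)^{-1}$ and
$$\xi_{2p}=\rho^{2p}W,\qquad W=U_{2p}\cdots U_1e_1.$$
The inputs of the agents in $\mathcal I$ do not depend on the $U_j$, and all other inputs are zero. Let $\widehat W\in\mathbb C^N$ be obtained from block $2p$ of agent $o$'s output by applying $\rho^{-2p}I\otimes\eta^*$. The output error is at least $\rho^{2p}|\widehat W-W|$.

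Regard $W$ and $\widehat W$ as matrices whose rows are indexed by $U_{\rm ev}$ and a coordinate, and whose columns are indexed by $U_{\rm od}$.

*The output has low rank.* There are at most $Z$ scalar messages. Expand the output as a sum over chains of scalar messages in strictly increasing rounds, each received by the sender of the next. The weight of a chain is the product of the coefficients along it. Every contributing chain starts at an input in $\mathcal I$ and ends at $o\in\mathcal I$.

Call a maximal run of messages sent from outside $\mathcal I$ an *excursion* if one of its senders is in $\mathcal J$. An excursion is preceded by a message $e$ sent from $\mathcal I$, and it ends with a message $e'\ne e$ received in $\mathcal I$. Let $b_{ee'}(U_{\rm od})$ be the total weight of all excursions with these ends.

An excursion together with its message $e$ follows a walk from $\mathcal I$ through $\mathcal J$ to $\mathcal I$, so it occupies at least $\ell$ rounds. A chain therefore has at most $h=\lfloor L/\ell\rfloor$ excursions. Its coefficients outside the excursions do not depend on $U_{\rm od}$.

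Group the chains by their sequences of pairs $(e,e')$. Each group contributes a function of $U_{\rm ev}$ times the scalar $\prod b_{ee'}(U_{\rm od})$. Thus
$$\operatorname{rank}\widehat W\le(1+Z(Z-1))^h\le Z^{2L/\ell}. \tag{7}$$

*The state has high rank.* Choose the $U_j$ independently and uniformly. For $\mathbf i=(i_1,\dots,i_{2p-1})$ and $i_0=1$, put
$$\psi_{\mathbf i}=\prod_{j\text{ odd}}(U_j)_{i_ji_{j-1}},\qquad\phi_{\mathbf i}=U_{2p}e_{i_{2p-1}}\prod_{j\text{ even},\,j<2p}(U_j)_{i_ji_{j-1}}.$$
Then $W=\sum_{\mathbf i}\phi_{\mathbf i}(U_{\rm ev})\psi_{\mathbf i}(U_{\rm od})$.

Distinct entries of a random signed permutation matrix are uncorrelated, and each has mean square $1/N$. Its columns are orthonormal. So each of the families $\{\psi_{\mathbf i}\}$ and $\{\phi_{\mathbf i}\}$ is orthogonal in $L^2$, with members of equal norm. Hence $W$ has $N^{2p-1}$ equal nonzero singular values, and their squares sum to $\mathbb E|W|^2=1$.

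The Eckart–Young theorem, with (6) and (7), gives $\mathbb E|\widehat W-W|^2\ge\frac12$. Some configuration therefore has error at least $\rho^{2p}/\sqrt2$. Since $2p\le2r'L/\ell+4$, this is at least $\rho^4\sqrt{(1-\rho^2)/2}\;e^{-\chi'L}|x|$. ∎

**Proof of Lemma 1.** Agents other than 1 and 2 forward what they receive. Write $\Pi_iz=P_iz+Q_ix$, so that $\Pi_iz-x=P_i(z-x)$. The matrix $T=P_1P_2P_1$ is symmetric, with spectrum in $[0,\cos^2\theta]$.

On the first trip, agent 1 sends $z_0=\Pi_1z$ and agent 2 returns $(z_0,\Pi_2z_0)$. Agent 1 then forms
$$v_0=\Pi_1\Pi_2z_0-z_0=(T-I)(z_0-x).$$

Let $t_1,\dots,t_{rh}$ be the zeros of the Chebyshev polynomial of degree $rh$ for $[0,\cos^2\theta]$. Define
$$\begin{bmatrix}z_j\\v_j\end{bmatrix}=YX_j\begin{bmatrix}z_{j-1}\\v_{j-1}\end{bmatrix},\qquad Y=\begin{bmatrix}I&0\\0&P_1\end{bmatrix},\qquad X_j=\begin{bmatrix}I&\frac{1}{1-t_j}I\\0&\frac{1}{1-t_j}(P_2-t_jI)\end{bmatrix}.$$
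By induction, $z_j-x\in\mathcal V_1$, $v_j=(T-I)(z_j-x)$ and
$$z_j-x=\frac{T-t_jI}{1-t_j}(z_{j-1}-x).$$
So $z_{rh}-x=\Psi(z-x)$ with $\Psi=\prod_j\frac{T-t_jI}{1-t_j}\,P_1$. Since $2/\cos^2\theta-1=\cosh2\kappa$, the Chebyshev bound gives $\|\Psi\|\le1/\cosh(2rh\kappa)$.

It remains to apply $r=2k+1$ of the factors $YX_j$ in one trip. Suppose agent 1 holds $u\in\mathbb R^{2n}$. It sends $u\otimes Y^{\otimes k}$, the array of all products of one entry of $u$ with $k$ entries of $Y$. This array has $(2n)^r$ entries and is linear in $u$. The vector
$$\tilde u=X_{k+1}YX_k\cdots YX_1u$$
is a linear function of the array, with coefficients depending only on $P_2$. Agent 2 computes it and returns $\tilde u\otimes X_{k+2}\otimes\cdots\otimes X_{2k+1}$. In the same way, agent 1 extracts $YX_{2k+1}\cdots YX_{k+2}Y\tilde u$. After $h$ such trips it outputs $z_{rh}$.

The vectors $Q_ix$ enter only in forming $z_0$, $\Pi_2z_0$ and $v_0$. The maps from them to $z_{rh}$ are fixed polynomials in $P_1$ and $P_2$, which proves the last assertion. ∎

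**Proof of Theorem 1(1).** Write $G=G_\Omega(A_0)$. We may take $\epsilon$ so small that $\Omega_\epsilon$ lies in the open left half-plane.

Let $p(s)=\prod_{k=1}^L(s-s_k)$, where the $s_k\in\Omega$ are Fekete points. It is classical [19, Ch. III] that, as $L\to\infty$,
$$|p(s)|^{1/L}\to\operatorname{cap}(\Omega)\,e^{G_\Omega(s)}$$
uniformly on compact subsets of $\mathbb C\setminus\Omega$. Cauchy's formula on small circles about the eigenvalues of $A_0$ gives $\limsup\|p(A_0)\|^{1/L}\le\operatorname{cap}(\Omega)e^G$.

On $\partial\Omega_\epsilon$ we have $G_\Omega\ge2\epsilon_1$ for some $\epsilon_1>0$. By the maximum principle, for large $L$,
$$\|p(A)\|/|p(s)|\le e^{(G-\epsilon_1)L}\qquad(s\notin\Omega_\epsilon).$$
Lemma 1 gives $\|\Psi\|\le2e^{2r\kappa}e^{-\chi L}$. As $G\le\chi$, we can fix $L=(h+1)\ell$, independently of $n$, so that
$$\|p(A)\Psi\|\le\tfrac12|p(s)|\qquad(s\notin\Omega_\epsilon). \tag{8}$$

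Put $p_k(s)=\prod_{j\le k}(s-s_j)$. For $1\le k\le L$, let agent $i_k$ maintain and broadcast the state $w_k$, where
$$\dot w_k=s_kw_k+\Gamma_kw_{k-1}+\Delta_kQ_{i_k}p_{k-1}(A)^{-1}x,\qquad w_0=p(A)\Gamma_{L+1}w_L. \tag{9}$$
Agent 1 computes $w_0$ from the message $w_L$. The last term of the differential equation is a local function of $y_{i_k}$, because $\mathcal V_{i_k}$ is invariant under $p_{k-1}(A)^{-1}$.

Let $\Theta_kx$ be the value of $u_k$ in (3) when $z=x$. Then $\Gamma_{L+1}\Theta_L=I$. Substitution shows that $w_k=\Theta_kp_k(A)^{-1}x$ solves (9), and along this solution $w_0=x$.

If $s\notin\Omega$ is an eigenvalue of (9), then $p(s)w_0=p(A)\Psi w_0$ for some $w_0\ne0$. By (8), all eigenvalues therefore lie in $\Omega_\epsilon$, and so $w_0-x\to0$. The transfer matrix from $x$ to $w_0$ is
$$\Big(I-\frac{p(A)\Psi}{p(s)}\Big)^{-1}\sum_{k=1}^L\frac{p_{k-1}(s)}{p(s)}\,p(A)\Gamma_{L+1}\cdots\Gamma_{k+1}\Delta_kQ_{i_k}p_{k-1}(A)^{-1}.$$
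By (8) and Lemma 1, it is bounded outside $\Omega_\epsilon$ uniformly in $n$ and the sensors.

Implement complex states by their real and imaginary parts. This adds only conjugate eigenvalues, and $\Omega_\epsilon$ is symmetric. Finally, choose a real $s_0\in\Omega$ and a spanning tree directed away from agent 1. Let
$$\dot x_i=s_0x_i+(A-s_0I)x_j,$$
where $j$ is the parent of $i$, and agent 1 uses $\operatorname{Re}w_0$ in place of $x_j$. These filters preserve correctness, the location of the spectrum and the uniform bound. The width is at most $2L(2n)^r+n$. ∎

**Proof of Theorem 1(2).** Choose an eigenvalue $a$ of $A_0$ with $G_\Omega(a)=G_\Omega(A_0)$, and a unit eigenvector $\eta$ for it. Each $x=\xi\otimes\eta$ gives a plant trajectory $e^{at}x$ that does not decay. Correctness therefore implies $T_o(a)x=x$, where $o=1$.

Choose $\chi<\chi'<G'<G_\Omega(a)$. Put $\zeta_a=\varphi^{-1}(a)$ and $\varrho=|\zeta_a|e^{G'}<1$. Choose $\epsilon$ so small that $\varphi(\{|\zeta|\le\varrho\})$ misses $\Omega_\epsilon$. Suppose $M=M_n(\Omega_\epsilon)$ is finite, and write
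$$T_o(\varphi(\zeta))x=\sum_jf_j\zeta^j.$$
Cauchy's estimates give $|f_j|\le M\varrho^{-j}|x|$. Hence
$$\Big|x-\sum_{j\le L}f_j\zeta_a^j\Big|\le\frac{Me^{-G'L}}{1-e^{-G'}}\,|x|. \tag{10}$$

Near infinity, $T_o(s)x=\sum_{t\ge1}s^{-t}HF^{t-1}BCx$. Here $B$ and $C$ are the overall input and sensor matrices, and $H$ reads out $x_o$. The function $1/\varphi$ is analytic near zero and vanishes there. So the partial sum in (10) is a linear combination of the vectors $HF^{t-1}BCx$ with $t\le L$, and its coefficients depend only on $\Omega$, $a$ and $L$.

By (1), each multiplication by $F$ takes one exchange of width $d$ with locally determined coefficients. The partial sum is thus the output of an $L$-round linear protocol. Apply Proposition 1 with $\mathcal I=\{1\}$, $\mathcal J=\{2\}$ and $L=\lfloor n^\delta\rfloor$. Together with (10), it gives
$$M\ge c(1-e^{-G'})e^{(G'-\chi')L}.$$
This exceeds $\exp(n^{\delta/2})$ for large $n$.

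The same argument applies to any sets $\mathcal I,\mathcal J$ and any class that contains the configurations of Proposition 1. ∎

**Proof of Corollary 1.** For the segment,
$$G_\Omega(a)=\operatorname{arcosh}\frac{2a+b+\lambda}{b-\lambda}.$$
This is at most $\chi$ exactly under the stated condition.

For $m=2$, take $K_i=-(a+\lambda)C_i^+$ and $g=2(a+\lambda)/(1-\cos\theta)$ in the estimator of [1]. Let the columns of $V_i$ be an orthonormal basis of $\mathcal V_i$. In orthonormal coordinates the system matrix is block triangular, with a uniformly bounded off-diagonal block. Its diagonal blocks are $-\lambda I$ and
$$aI-\frac g2\begin{bmatrix}I&-V_1'V_2\\-V_2'V_1&I\end{bmatrix}.$$
Both are symmetric, with spectrum in $[a-(a+\lambda)\cot^2(\theta/2),\,-\lambda]$. The resolvent is therefore uniformly bounded outside each neighborhood of this segment. Equality holds because $\cot(\theta/2)=\coth(\kappa/2)$.

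For the half-disc put $u=(s+\lambda)/R$. The map $u\mapsto\big((1+\mathrm iu)/(1-\mathrm iu)\big)^{2/3}$ takes the exterior to the upper half-plane and takes infinity to $e^{2\pi\mathrm i/3}$. It follows that
$$G_{\Omega^R}(a)=2\operatorname{artanh}\Big(\tfrac1{\sqrt3}\tan\big(\tfrac23\arctan\tfrac{a+\lambda}R\big)\Big).$$
This is at most $\chi$ exactly when $R\ge R^*(\chi)$. ∎

**Proof of Lemma 2.** (1) Apply the minimax theorem to the simplex of edge weights and the Gram matrices of centered families with variance one. It gives weights $\omega_{ij}\ge0$, summing to one over the edges, such that
$$\operatorname{Var}f\le\sigma^2\mathcal E(f),\qquad\mathcal E(f)=\sum_{\{i,j\}}\omega_{ij}|f_i-f_j|^2,$$
for every family $f$. Put $\omega_i=\sum_j\omega_{ij}$. Taking $f$ supported at $i$ shows that $\omega_i>0$. Also $\sum_i\omega_i=2$.

With $s_{ij}=\omega_{ij}/\omega_i$, the operator $\mathcal L$ is self-adjoint and its quadratic form is $\mathcal E(z)\le2\sum_i\omega_i|z_i|^2$. Since $Q_iz_i=0$,
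$$\gamma|\bar z|^2\le\frac1m\sum_i|Q_i(\bar z-z_i)|^2\le\operatorname{Var}z.$$
Moreover $|z_i-\bar z|^2\le m\operatorname{Var}z\le\gamma^{-1}\operatorname{Var}z$. Thus $|z_i|^2\le4\gamma^{-1}\operatorname{Var}z$, and $\sum_i\omega_i|z_i|^2\le8\sigma^2\gamma^{-1}\mathcal E(z)$.

(2) Take the inner products of an optimal family with a standard Gaussian vector. The resulting real family has expected variance $\sigma^2$. The expectation of its largest squared difference across an edge is at most $C\log(2m)$, for an absolute constant $C$. After rescaling one outcome, we obtain a real 1-Lipschitz family $f$ with $\operatorname{Var}f\ge\sigma^2/(C\log(2m))$.

Subtract a median, and change sign if necessary. Then the positive values $f_{(1)}\ge f_{(2)}\ge\cdots$ number at most $m/2$, and their squares sum to at least $\frac m2\operatorname{Var}f$. Comparison with the harmonic series gives an index $k$ with
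$$kf_{(k)}^2\ge\frac{m\operatorname{Var}f}{2(1+\log m)}.$$
Let $\mathcal I$ consist of the $k$ agents with the largest values, and let $\mathcal J$ consist of $k$ agents with nonpositive values. Then $\operatorname{dist}(\mathcal I,\mathcal J)\ge f_{(k)}$, and the claim follows.

(3) Let $\mathcal I,\mathcal J$, of size $k$, attain $\Lambda$. Set $1-\cos\theta=m\gamma/k\le\frac12$. Since $\|P_{\mathcal I}+P_{\mathcal J}\|\le1+\cos\theta$,
$$\frac1m\sum_iQ_i=\frac km(Q_{\mathcal I}+Q_{\mathcal J})\ge\gamma I.$$
Also $\kappa\le\tan\theta\le2\sqrt{2m\gamma/k}$ and $\ell=2\operatorname{dist}(\mathcal I,\mathcal J)$, so $2\kappa/\ell\le3\sqrt\gamma/\Lambda$. Finally, $\Lambda\ge m^{-1/2}\ge\sqrt\gamma$. ∎

**Proof of Theorem 2.** (1) The errors $x_i-x$ and the $v_i$ satisfy a homogeneous system. The subspace on which every $x_i-x$ lies in $\mathcal V_i$ is invariant, and the quotient has only the eigenvalue $-2\lambda$. On the subspace,
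$$\dot z=\tilde Az-gv,\qquad\dot v=g\mathcal Lz-\beta v,$$
where $\tilde A=\bigoplus_iA|_{\mathcal V_i}$ has weighted norm at most $\|A\|$.

Substitute $v=\mathcal L^{1/2}u$. Without $\tilde A$, the system is an orthogonal sum of blocks
$$\begin{bmatrix}0&-\nu\\\nu&-\beta\end{bmatrix},\qquad\beta\le\nu\le g\sqrt2.$$
The eigenvalues of such a block have real part $-\beta/2$ and modulus $\nu$. Its unit eigenvectors have an inner product of modulus $\beta/(2\nu)\le\frac12$, so their matrix has condition number at most $\sqrt3$.

By the Bauer–Fike theorem, restoring $\tilde A$ leaves the spectrum within distance $\sqrt3\|A\|$ of these eigenvalues. The corresponding discs lie in $\operatorname{Re}s\le-2\lambda$. They also lie in $|s+\lambda|\le R$, because $g\sqrt2=16(\|A\|+\lambda)\sigma/\sqrt\gamma$ and $\sigma/\sqrt\gamma\ge1$.

For $A=aI$ take $K_i=-(a+2\lambda)C_i^+$. The quotient matrix is then $-2\lambda I$. The coupling block, the matrices $K_iC_i$ and the condition numbers of the coordinate changes are all bounded independently of $n$. A Neumann series now bounds the resolvent uniformly outside $\Omega^R_\epsilon$.

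(2) The function $\chi R^*(\chi)/(a+\lambda)$ does not depend on $a$ or $\lambda$, and it extends to a positive continuous function on $[0,3]$. So for a small absolute constant $c$, the hypothesis gives $R<R^*(3\sqrt\gamma/\Lambda)$. Equivalently, $G_{\Omega^R}(a)>3\sqrt\gamma/\Lambda$. Apply the proof of Theorem 1(2) to the sets of Lemma 2(3). ∎

## Appendix B. Proofs for Discrete-Time Distributed Estimators

**Proof of Theorem 3.** (1) Divide time into cycles of $k\ge m$ samples, and put $h=\lfloor qk/\ell\rfloor-1$. At the start of cycle $j$, agent 1 holds an estimate $z_j$ of $x(jk)$. During the cycle the agents run (3) with $z=z_j$, using the stored vectors $Q_ix(jk)$. Agent 1 then sets $z_{j+1}=A^ku_{L+1}$.

In each cycle the error is multiplied by $A^k\Psi$, and
$$\|A^k\Psi\|\le2e^{4r\kappa}\|A_0^k\|e^{-\chi qk}.$$
We have $\|A_0^k\|^{1/k}\to\bar a$ and $\bar ae^{-\chi q}<\lambda$. So this norm is at most $\lambda^k$ for some large $k$ that does not depend on $n$.

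During cycle $j$, also forward $z_j$ along a spanning tree. During cycle $j+1$, every agent outputs $A^{\tau-jk}z_j$, and during cycle 0 it outputs zero. The errors decay as fast as $\lambda^\tau$ from any initial state, and $M_n$ is bounded independently of $n$. The width is at most $(2n)^r+n$.

(2) Let $A_0\eta=a\eta$ with $|a|=\bar a$ and $|\eta|=1$. Complex initial states may be used, because a real matrix has the same norm over $\mathbb R$ and over $\mathbb C$.

For $x(0)=\xi\otimes\eta$ we have $y_i(\tau)=a^\tau C_ix(0)$. Hence $a^{-\tau}x_o(\tau)$ is the output of a $q\tau$-round linear protocol with inputs $C_ix(0)$. Choose $\chi'>\chi$ with $q\chi'<\log(\bar a/\lambda)$. Proposition 1 with $\tau=\lfloor n^\delta/q\rfloor$ gives
$$M_n\ge c\big(\bar a\lambda^{-1}e^{-q\chi'}\big)^\tau.$$
This exceeds $\exp(n^{\delta/2})$ for large $n$. As before, the argument applies to any class that contains the configurations of Proposition 1. ∎

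**Proof of Theorem 4.** (1) The steps (5) do not change the locally observable parts of the errors. By the choice of the $K_i$, these parts vanish after finitely many samples. From then on the error lies in $\bigoplus_i\mathcal V_i$, and at each sample it is multiplied by $\tilde A\prod_k(I-\mathcal L/c_k)$.

By Lemma 2(1), the weighted norm of this matrix is at most
$$\frac{\|A\|}{\cosh\big(2q\operatorname{artanh}\sqrt{\mu/2}\big)}\le2\|A\|e^{-q\sqrt\gamma/(2\sigma)}\le\lambda.$$
For $A=aI$ take $K_i=-aC_i^+$. The observable parts then vanish after one sample, and the error map for that sample is bounded independently of $n$. Thus $\sup_nM_n<\infty$.

(2) For the sets of Lemma 2(3) and $r=1$, we have $q\chi\le3q\sqrt\gamma/\Lambda<\log(|a|/\lambda)$. The proof of Theorem 3(2) therefore applies. ∎
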